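\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Share}{\mathrm{Share}}
\newcommand{\Bad}{\mathrm{Bad}}

\title{Finite Models and a Decidability Dichotomy for Probabilistic LFD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

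\begin{abstract}
The logic of functional dependence (LFD) of Baltag \& van Benthem is decidable and has the finite model property (FMP), but it is purely qualitative. We extend it with linear inequalities between probabilities that are conditioned on the current values of one set of variables. The resulting logic PLFD has the FMP, and it is decidable for algebraic coefficients. Our main theorem is that PLFD is maximal in the following sense. Take any condition on finitely many conditional probabilities of formulas that is definable in an o-minimal expansion of the real field. Either it is a Boolean combination of such inequalities, or adding it makes PLFD undecidable, already in three variables and over a fixed finite set of real coefficients. The second case includes correlation and independence of events. Closed convex conditions with a single conditioning set preserve the FMP even when they destroy decidability.
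\end{abstract}

\section{\textbf{Introduction}}
The logic of functional dependence (LFD) of Baltag \& van Benthem \cite{BvB} describes a table of data from the point of view of one of its rows. A model is a first-order structure with a fixed set of assignments, the \emph{team}. The atom $D_Xy$ says that the current values of the variables in $X$ determine the value of $y$, and $\mathbb{D}_X\varphi$ says that they guarantee $\varphi$. LFD is decidable \cite{BvB}, has the finite model property (FMP) \cite{Koudijs}, and is closely tied to the Guarded Fragment \cite{vBtCK}. On its epistemic reading, variables are agents and $\mathbb{D}_X$ is distributed knowledge.

In statistics, and in much of database theory and game theory, dependence is a matter of degree. Consider the following table, whose rows are equally likely, and let $Pz$ mean that $z$ is positive.
\begin{center}
\begin{tabular}{|c|c|c|}
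\hline
$x$ & $y$ & $z$\\
\hline
0 & 0 & 1\\
0 & 0 & 2\\
0 & 1 & 0\\
1 & 1 & 1\\
1 & 1 & 0\\
\hline
\end{tabular}
\end{center}
At the first row, $x$ determines neither $y$ nor the truth of $Pz$. Write $\Pp_X\varphi$ for the probability of $\varphi$ given the current values of $X$. Then two further things can be said at that row. The value of $x$ makes $Pz$ likely, since $\Pp_xPz\geq 2/3$. The value of $y$ makes it more likely still, since $\Pp_{xy}Pz>\Pp_xPz$. We shall see that statements of the first kind can be added to LFD without losing decidability, but that the two kinds together cannot.

Koudijs \cite{Koudijs} closes with the challenge of relating the dependence studied by LFD to probabilistic notions of correlation and dependence. We take up this challenge by determining which conditions on the probabilities $\Pp_X\varphi$ keep the logic decidable. Let PLFD be LFD with arbitrarily nested inequalities $\sum_ia_i\Pp_X\varphi_i\geq c$, interpreted over arbitrary probability distributions on assignments. We prove the following.
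\begin{itemize}
\item PLFD has the FMP, and it is decidable for real algebraic coefficients. For rational coefficients, finite tables with equally likely rows suffice (Theorem \ref{thm:fmp}, Corollary \ref{cor:dec}).
\item Our main result is that PLFD is maximal (Theorem \ref{thm:main}). Let $S$ be a condition on finitely many probabilities $\Pp_X\varphi$, possibly with different sets $X$, that is definable in an o-minimal expansion of the real field, for instance with polynomials and logarithms. Either $S$ is a Boolean combination of PLFD inequalities, or PLFD with $S$ is undecidable in three variables, over a fixed finite set of real coefficients.
\item The FMP has a different boundary. It survives all closed convex conditions with a single conditioning set, but not independence of events (Theorem \ref{thm:fmp}, Proposition \ref{prop:inf}).
\end{itemize}
Approximate versions of $D_Xy$ concern the distribution of a variable's values, and so fall outside this dichotomy. We treat two standard ones separately. Bounds on guessing probability and on entropy make PLFD undecidable at every non-trivial threshold, with a number of variables and a finite set of coefficients that depend on the threshold (Theorem \ref{thm:approx}).

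Linear probability inequalities, and their treatment by linear programming, go back to \cite{FHM,FH}; see \cite{Halpern} for common priors. What we add on the positive side is a representation by finite teams that preserves all local dependencies and all conditional probabilities at once. It rests on a theorem of Auinger, Bitterlich \& Otto \cite{ABO}, which plays the role that Herwig's theorem has in \cite{Koudijs}. Without nesting, polynomial inequalities are decidable too \cite{FHM}, and the step from additive to multiplicative reasoning only affects complexity \cite{IIMM}.

On the negative side, LFD is undecidable with qualitative independence of variables \cite{BvB} or with equality \cite{GP}. So are the Guarded Fragment with percentage quantifiers \cite{BOPT} and the implication problem for conditional independence in an unbounded number of random variables \cite{Li,KY}. These results concern particular operators. Closest to our method is the undecidability proof for PCTL by Chodil \& Ku\v{c}era \cite{CK}, who also store counters in probabilities and control them by convexity. Their curves are designed for the purpose. We must work with an unknown curve, of which we may be able to define only the two sides, so our simulation has to tolerate errors.

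\section{Preliminaries}
Fix a finite non-empty set $V$ of variables and a relational language. We omit set brackets in subscripts, so $\Pp_{xy}$ means $\Pp_{\{x,y\}}$.

\begin{definition}{(\textbf{Syntax})} The formulas of PLFD are given by
\[\varphi::=P\mathbf{x}\;|\;\neg\varphi\;|\;\varphi\wedge\varphi\;|\;D_Xy\;|\;a_1\Pp_X\varphi_1+\dots+a_n\Pp_X\varphi_n\geq c\]
where $X\subseteq V$, $y\in V$, and the \emph{coefficients} $a_i,c$ are real. Other linear comparisons are abbreviations, $D_XY$ is $\bigwedge_{y\in Y}D_Xy$, and $\mathbb{D}_X\varphi$ is $\Pp_X\varphi\geq1$. The set $X$ is the \emph{conditioning set} of the inequality. It is also the set of free variables of the inequality and of $D_Xy$.
\end{definition}

\begin{definition}{(\textbf{Tests})} A \emph{test} is a Borel set $S\subseteq[0,1]^{k_1}\times\dots\times[0,1]^{k_m}$, with its coordinates divided into $m$ \emph{blocks} as shown. It is \emph{pure} if $m=1$. The logic PLFD$[S]$ has the additional formulas
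\[S(\Pp_{X_1}\bar\varphi_1;\dots;\Pp_{X_m}\bar\varphi_m)\]
where $\bar\varphi_i$ is a $k_i$-tuple of formulas. Their free variables are $X_1\cup\dots\cup X_m$. We use the same notation for families of tests. A subset of $\R^{k_1}\times\dots\times\R^{k_m}$ is \emph{blockwise linear} if it is a finite Boolean combination of affine inequalities, each of which involves only one block.
\end{definition}
Inequalities and test formulas are together called \emph{probability formulas}. A blockwise linear test is already expressible in PLFD.

\begin{definition}{(\textbf{Models})} A \emph{model} is a pair $(M,\mu)$, where $M$ is a structure on a measurable space with measurable relations and $\mu$ is a probability measure on $M^V$. Events are identified up to null sets, and $\F_X$ is the $\sigma$-algebra generated by the variables in $X$. A \emph{finite} or \emph{countable} model is given by a finite or countable team with positive weights.
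\end{definition}

\begin{definition}{(\textbf{Semantics})} Every formula denotes an event $\sem{\varphi}$. Relational atoms and Boolean connectives are read as usual. The term $\Pp_X\varphi$ denotes the random variable $\mu(\sem\varphi\mid\F_X)$, and probability formulas are evaluated pointwise. Finally,
\[\sem{D_Xy}\ \text{is the largest}\ E\in\F_X\ \text{such that}\ B\cap E\in\F_X\ \text{for all}\ B\in\F_y.\]
A formula is \emph{satisfied} in a model if its event has positive measure.
\end{definition}
A largest such $E$ exists because these events are closed under countable unions. In a countable model, $D_Xy$ and $\mathbb{D}_X\varphi$ have exactly their LFD meaning. We write $\cl(X)$ for the random set of those $y$ for which $D_Xy$ holds.

\begin{lemma}{\textbf{Locality}}\label{lem:loc}
\begin{itemize}
\item[(a)] If the free variables of $\varphi$ are in $X$, then $\sem\varphi\in\F_X$.
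\item[(b)] Let $E\in\F_X$ and $E\subseteq\sem{D_XY}$. Then $B\cap E\in\F_X$ for all $B\in\F_{X\cup Y}$, and $\Pp_X\varphi=\Pp_{X\cup Y}\varphi$ on $E$.
\item[(c)] Almost surely, $\cl$ is a closure operator on $V$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is immediate by induction. For (b), the events $B$ with $B\cap E\in\F_X$ form a $\sigma$-algebra containing $\F_X$ and each $\F_y$ with $y\in Y$. Hence $1_E\Pp_{X\cup Y}\varphi$ is $\F_X$-measurable, and so equals its conditional expectation $1_E\Pp_X\varphi$.

For (c), clearly $X\subseteq\cl(X)$. Put $E=\sem{D_XY}\cap\sem{D_Yz}$, which is in $\F_X$ by (b). If $B\in\F_z$ then $B\cap\sem{D_Yz}\in\F_Y$, so $B\cap E\in\F_X$ by (b) again. Thus $E\subseteq\sem{D_Xz}$. This says that $Y\subseteq\cl(X)$ implies $\cl(Y)\subseteq\cl(X)$.
\end{proof}

\subsection{\textbf{Weighted Frames}}
We use a weighted analogue of the non-standard models of \cite{BvB}, in which agreement on a set of variables is a primitive relation.

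\begin{definition}{(\textbf{Weighted Frames})} A \emph{weighted frame} is a finite set $W$ with a positive probability distribution $\mu$, an equivalence relation $\sim_X$ for each $X\subseteq V$, and, at each $w\in W$, a closure operator $\cl_w$ on $V$ and truth values for the atoms $P\mathbf{x}$. We require:
\begin{itemize}
\item[(F1)] $\sim_\emptyset$ is universal, $\sim_V$ is equality, and $\sim_Y$ refines $\sim_X$ whenever $X\subseteq Y$;
\item[(F2)] if $w\sim_Xw'$ and $C=\cl_w(X)$, then $\cl_{w'}(X)=C$ and $w\sim_Cw'$;
\item[(F3)] if $w\sim_Xw'$, then $w$ and $w'$ agree on all $P\mathbf{x}$ with variables in $X$.
\end{itemize}
At $w$, the atom $D_Xy$ is true iff $y\in\cl_w(X)$, and $\Pp_X\varphi$ is the probability of $\varphi$ conditional on the class $[w]_X$.
\end{definition}

In a frame, $\sim_X$ may be strictly finer than $\bigcap_{x\in X}\sim_x$, which cannot happen in a team. We repair this with the following theorem. Graphs may have parallel edges, and paths may traverse an edge in either direction. When the edges have values in a group, the \emph{value} of a path is the product of these values along it, inverted for edges traversed backwards.

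\begin{theorem}{\textbf{Auinger--Bitterlich--Otto} \cite[Main Lemma]{ABO}}\label{thm:abo}\\
The edges of any finite connected oriented graph can be given values in a finite group so that the following holds. If two paths from $u$ to $u'$ have the same value, then some path from $u$ to $u'$ with that value uses only edges common to both.
\end{theorem}
In \cite{ABO}, every group element has a least set of edges needed to write it, its \emph{content}, and every path can be replaced by one with the same ends and value inside that content. Our formulation is an immediate consequence. The use of products with such groups to build covers is due to Otto; see \cite{Otto}.

\begin{theorem}{\textbf{Representation of Weighted Frames}}\label{thm:rep}\\
For every weighted frame $W$ there are a finite model and a map $\pi$ from its team onto $W$ such that $s$ and $\pi(s)$ satisfy the same formulas, with any tests. The size of the model is bounded by a computable function of $|W|$ and $|V|$. If the weights of $W$ are rational, there is also such a model, possibly larger, with the uniform distribution.
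\end{theorem}
\begin{proof}
The set $\cl_w(\emptyset)$ does not depend on $w$. If it is $V$, then $W$ is a singleton and one row suffices. So assume it is not.

Choose integers $n_w\geq2$, and form a graph with $n_w$ vertices \emph{over} each $w$, each of weight $\mu(w)/n_w$. Join two distinct vertices over $w$ and $w'$ by an arbitrarily oriented edge labelled $C$, for every $C\neq V$ with $\cl_w(C)=C$ and $w\sim_Cw'$. The edges labelled $\cl_w(\emptyset)$ make the graph connected. An \emph{$X$-path} is a path all of whose labels contain $X$. If $u$ lies over $w$ and $C=\cl_w(X)$, then:
\begin{itemize}
\item[($*$)] Every $X$-path from $u$ is a $C$-path. If $C\neq V$, these paths reach exactly the vertices over $[w]_X$. If $C=V$, only the empty path exists, and $[w]_X=\{w\}$.
\end{itemize}
Indeed, the label of an edge at $u$ is closed at $w$, so if it contains $X$ then it contains $C$. The other end then lies over some $w'\sim_Xw$, where again $\cl_{w'}(X)=C$, and we continue inductively. Conversely, if $C\neq V$, then (F2) gives an edge labelled $C$ from $u$ to every other vertex over $[w]_X$.

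Take a group $G$ from Theorem \ref{thm:abo}. On pairs of a vertex and an element of $G$ define
\[(u,g)\approx_X(u',g')\quad\text{iff}\quad\text{some $X$-path from $u$ to $u'$ has value }g^{-1}g'.\]
These are equivalence relations, and $\approx_V$ is equality. For $X\neq\emptyset$, repeated use of Theorem \ref{thm:abo} shows that $\approx_X$ is the intersection of the $\approx_x$ with $x\in X$.

Fix one $\approx_\emptyset$-class. For each $r=(u,g)$ in it, define an assignment by $s_r(x)=(x,[r]_{\approx_x})$. Give it a weight proportional to that of $u$, and let $\pi(s_r)$ be the state under $u$. Then $s_r$ and $s_{r'}$ agree on $X$ iff $r\approx_Xr'$. Let $P$ hold of $s_r(\mathbf{x})$ iff $P\mathbf{x}$ is true at $\pi(s_r)$, and of no other tuples. This is well defined by ($*$) and (F3), since every value records its variable.

\textbf{(Probabilities)} The values of the closed $X$-paths at $u$ form a subgroup of $G$. If $u'$ is reachable from $u$ by an $X$-path, the values of such paths form a coset of this subgroup. So the $\approx_X$-class of $(u,g)$ has equally many members over each reachable vertex. By ($*$), the distribution of $\pi$ on this class is $\mu$ conditioned on $[w]_X$. The case $X=\emptyset$ shows that $\pi$ is onto.

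\textbf{(Dependence)} If $y\in C=\cl_w(X)$, every $X$-path from $u$ is a $\{y\}$-path, so $D_Xy$ holds at $s_{(u,g)}$. If $y\notin C$, let $e$ be the edge labelled $C$ from $u$ to another vertex $u'$ over $w$, and let $g'$ be its value in this direction. Then $(u,g)\approx_X(u',gg')$. Suppose these pairs were also $\approx_y$-related. The witnessing path avoids $e$, so Theorem \ref{thm:abo} would give a path from $u$ to $u'$ without edges. Hence $D_Xy$ fails at $s_{(u,g)}$.

Preservation of all formulas now follows by induction. For the size bound take $n_w=2$. A suitable $G$ can be found by search, because the ends and values of the paths inside any given set of edges can be computed. For the uniform distribution, take $n_w$ proportional to $\mu(w)$.
\end{proof}

\section{\textbf{Finite Model Property}}
Fix a formula $\varphi$, and let $\Phi$ consist of its subformulas and all atoms $D_Xy$ over $V$. We will coarsen a model of $\varphi$ to a weighted frame. Coarsening replaces conditional probabilities by their averages. We use the standard fact that a bounded random vector with values in a convex subset of $\R^n$ has its mean in that set.

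\begin{lemma}{\textbf{Splitting Lemma}}\label{lem:split}\\
Let $K\subseteq\R^n$ be convex and $\mathcal O\subseteq\R^n$ open. Let $p$ be a bounded $\F_C$-measurable vector that lies in $K\cap\mathcal O$ on a non-null event $A\in\F_C$. Then $A$ has a finite partition into non-null $\F_C$-events on each of which the mean of $p$ is in $K\cap\mathcal O$.
\end{lemma}
\begin{proof}
Write $\mathcal O$ as a countable union of open balls. Partition $A$ into non-null $\F_C$-events $A_1,A_2,\dots$, on each of which $p$ stays in one ball. If there are infinitely many, merge all $A_j$ with $j>l$ into $A_1$. For large $l$ this moves the mean on $A_1$ so little that it stays in its ball. All means lie in $K$.
\end{proof}

\begin{theorem}{\textbf{Finite Model Property}}\label{thm:fmp}\\
Let $\mathcal S$ be a possibly empty family of closed convex pure tests. Every satisfiable formula of PLFD$[\mathcal S]$ has a finite model.
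\end{theorem}
\begin{proof}
Let $(M,\mu)$ satisfy $\varphi$. Say that an event \emph{decides} $B$ if it is contained in $B$ or disjoint from it. By induction on $|C|$ we define a finite partition $\Q_C$ of the event $\{\cl(C)=C\}$ into non-null $\F_C$-events.

Start with the coarsest partition whose members decide all formulas of $\Phi$ with free variables in $C$, and all members of $\Q_{C'}$ for $C'\subsetneq C$. Let $A$ be one of its members, and put $p=(\Pp_C\psi)_{\psi\in\Phi}$. Note that $\cl(X)$ is constant on $A$ for each $X\subseteq C$. Call a probability formula in $\Phi$ \emph{relevant} to $A$ if its conditioning set $X$ satisfies $\cl(X)=C$ on $A$. A relevant formula has a constant truth value on $A$, and by Locality (b) this truth value is a condition on $p$. The condition is convex for an inequality, whether true or false, and for a true test. It is open for a false test. Split $A$ by Lemma \ref{lem:split}, and let $\Q_C$ consist of all the resulting parts. The mean of $\Pp_C\psi$ on a part $Q$ is $\mu(\sem\psi\mid Q)$. So these numbers give each relevant formula the truth value it has on $Q$.

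Let $W=\Q_V$, weighted by $\mu$. Each $w\in W$ decides $\Phi$, which defines $\cl_w$ and the truth values of the atoms in $\Phi$. Other relational atoms are made false. For $C=\cl_w(X)$, let $Q_X(w)$ be the member of $\Q_C$ containing $w$, and put
\[w\sim_Xw'\quad\text{iff}\quad w'\subseteq Q_X(w).\]
Since $\cl(X)$ is constant on $Q_X(w)$, this is an equivalence relation satisfying (F2). Condition (F3) holds by construction. For (F1), we have $Q_V(w)=w$, and if $X\subseteq Y$ then $Q_Y(w)$ decides $Q_X(w)$ and so is contained in it. Moreover $\F_{\cl(\emptyset)}$ is trivial by Locality (b), so $Q_\emptyset(w)$ is the whole space.

By induction, $\psi\in\Phi$ is true at $w$ in this frame iff $w\subseteq\sem\psi$. For a probability formula with conditioning set $X$, this is the property of $Q_X(w)$ arranged above. Hence $\varphi$ is true somewhere in $W$, and Theorem \ref{thm:rep} applies.
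\end{proof}
A satisfiable LFD formula has a countable model, which can be given positive weights. So the theorem contains the FMP of \cite{Koudijs}.

\begin{corollary}{\textbf{Bounded Models and Decidability}}\label{cor:dec}\\
Every satisfiable PLFD formula has a finite model whose size is bounded by a computable function of $|\varphi|$ and $|V|$, regardless of its coefficients. Satisfiability is decidable for real algebraic coefficients. For rational coefficients it is decidable in exponential time for each fixed $V$, and every satisfiable formula has a finite model with the uniform distribution.
\end{corollary}
\begin{proof}
A \emph{type} is a set $\Sigma\subseteq\Phi$ that respects the Boolean connectives and whose dependence atoms define a closure operator $\cl_\Sigma$. As in \cite{BvB}, put $\Sigma\sim_X\Delta$ if the two types agree on all formulas with free variables in $\cl_\Sigma(X)$. These are equivalence relations satisfying (F1)--(F3), except that $\sim_\emptyset$ need not be universal. Without tests, the previous proof needs no splitting, and its frame is a set of types with exactly these relations. This gives the size bound.

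Let $m$ assign non-negative weights to types. For a type $\Sigma$ and an inequality $\theta=(\sum_ia_i\Pp_X\psi_i\geq c)$ in $\Phi$, put
\[\ell_{\Sigma,\theta}(m)=\sum_{\Delta\sim_X\Sigma}m(\Delta)\Bigl(\sum_{i:\psi_i\in\Delta}a_i-c\Bigr).\]
Call $m$ \emph{feasible} if $\ell_{\Sigma,\theta}(m)\geq0$ whenever $\theta\in\Sigma$, and $\ell_{\Sigma,\theta}(m)\leq0$ whenever $\theta\notin\Sigma$. Say that $m$ \emph{witnesses} $\Sigma$ if $m(\Sigma)>0$ and the inequalities of the second kind are strict for $\Sigma$. Call $m$ \emph{balanced} if it is feasible and witnesses every type in its support.

The frame obtained from a model gives a balanced $m$: the truth value of $\theta$ is constant on each $\sim_X$-class, and $\ell_{\Sigma,\theta}(m)=0$ if the class of $\Sigma$ misses the support. Conversely, each $\sim_\emptyset$-class of the support of a balanced $m$ is, after normalisation, a weighted frame in which truth is membership. So $\varphi$ is satisfiable iff it belongs to a type in the support of some balanced $m$.

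Start with all types. Repeatedly delete a type that is not witnessed by any feasible $m$ supported on the remaining types. No type in the support of a balanced vector is ever deleted. When the process stops, the sum of witnesses for the remaining types is balanced. Each step is a linear feasibility problem, and there are at most $2^{|\Phi|}$ types. For rational coefficients each step takes time polynomial in the size of the system and has rational solutions, so the last clause of Theorem \ref{thm:rep} applies.
\end{proof}

With two variables, convexity is not needed.

\begin{proposition}{\textbf{Two Variables}}\label{prop:two}\\
Let $V=\{x,y\}$ and let $S$ be any pure test. Then PLFD$[S]$ has the FMP with a computable bound. It is decidable if $S$ is semialgebraic over $\mathbb Q$ and the coefficients are algebraic.
\end{proposition}
\begin{proof}
Form the partitions $\Q_C$ without splitting, and let $W=\Q_V$. For $A\in\Q_{\{x\}}$, call a distribution on $\{w\in W: w\subseteq A\}$ \emph{correct} if it gives the formulas relevant to $A$ their truth values on $A$. The vector $(\mu(w\mid\F_x))_{w\subseteq A}$ is almost surely correct on $A$. By Carath\'eodory's theorem, its mean $\mu(\cdot\mid A)$ is a convex combination $\sum_i\lambda_ip_i$ of at most $|W|$ correct distributions. Use a single one if $\F_x$ is trivial. For $w\subseteq A$ put $\alpha_w(i)=\lambda_ip_i(w)/\mu(w\mid A)$. If $\{x\}$ is not closed at $w$, let $\alpha_w$ be concentrated on one index. Define $\beta_w$ in the same way for $y$.

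Take as states the triples $(w,i,j)$ of positive weight $\mu(w)\alpha_w(i)\beta_w(j)$, with the closure operator and atoms of $w$. The $\sim_X$-class of a state is determined by $\cl_w(X)$. It is everything for $\emptyset$ and a singleton for $V$. For $\{x\}$ it consists of the states with the same $A$ and $i$, and similarly for $\{y\}$. This is a weighted frame. The component $w$ has distribution $\mu$ overall, distribution $p_i$ on the class of $(A,i)$, and likewise a correct distribution on the classes for $\{y\}$. So by induction $(w,i,j)$ satisfies the formulas of $\Phi$ that hold on $w$, and Theorem \ref{thm:rep} applies. For decidability, enumerate the frames with at most $|W|^3$ states and decide the existence of suitable weights by Tarski's theorem.
\end{proof}

\section{\textbf{Characterization}}
Call a test \emph{tame} if it is definable, with parameters, in an o-minimal expansion of the real field. Fix a tame test $S$ that is not blockwise linear. Our strategy is as follows. We first find in the boundary of $S$ either a curved piece or a comparison between blocks. We use it to force $\Pp_{xy}\psi$ to be close to $\Pp_x\psi$, so that a value of $x$ can store a real number. We then pass such numbers back and forth between $x$ and $y$ to simulate a counter machine.

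A relation on $[0,1]$ is \emph{$\exists$-definable} if it is obtained from a Boolean combination of linear inequalities and conditions $\mathbf q\in S$ by existential quantification over $[0,1]$.

\begin{lemma}{\textbf{Boundary Lemma}}\label{lem:bd}\\
One of the following holds.
\begin{itemize}
\item[(A)] There are a $C^2$ function $f:[0,1]\to(0,1)$ with $f''>0$ and $\exists$-definable relations $\Up,\Low$ such that, for all $a,b\in[0,1]$,
\[b>f(a)\Rightarrow\Up(a,b)\Rightarrow b\geq f(a),\qquad b<f(a)\Rightarrow\Low(a,b)\Rightarrow b\leq f(a).\]
\item[(B)] There are affine maps $\alpha$ from $[0,1]$ into the cube of one block, and $\beta$ from $[0,1]$ into the cube of the remaining blocks, such that the relation $(\alpha(a),\beta(b))\in S$ or its negation is one of $a=b$, $a\leq b$, $a\geq b$.
\end{itemize}
\end{lemma}
That a non-linear definable set exposes a curve is a familiar idea \cite{MPP,BJO}; here we need existential definitions and must respect the blocks. We use three facts about o-minimal structures \cite{vdD}. Definable sets decompose into finitely many $C^2$ cells. The boundary of a definable subset of $\R^n$ has dimension less than $n$. Finally, $\dim(\overline B\setminus B)<\dim B$ for non-empty definable $B$.

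\begin{proof}
Choose a product $\Gamma=\Gamma_1\times\dots\times\Gamma_m$ of affine subspaces $\Gamma_i\subseteq\R^{k_i}$, of least dimension $n$, such that $S\cap\Gamma$ is not blockwise linear. Then $n\geq1$. A \emph{wall} is obtained from $\Gamma$ by replacing one $\Gamma_i$ with a hyperplane of $\Gamma_i$. Let $\partial$ be the boundary of $S\cap\Gamma$ in $\Gamma$.

No finite set of walls covers $\partial$. Otherwise $S\cap\Gamma$ would be the union of some of the convex chambers cut out by these walls and of its intersections with the walls. All of these are blockwise linear, the latter by minimality.

Remove finitely many walls from $\partial$ so that the remainder $B$ has the least possible dimension $d$. Then $d<n$. We may assume that the removed walls include those on which a non-constant coordinate is $0$ or $1$. So every point of $B$ has a neighbourhood in $\Gamma$ inside the unit cube. Identify $\Gamma$ affinely with $\R^n$, and decompose $B$ into $C^2$ cells, each inside or outside $S$. By the choice of $d$, some $d$-dimensional cell $N$ lies in no wall. In particular $d\geq1$. After permuting the coordinates of $\R^n$, the cell $N$ is the graph of a $C^2$ map $g$ from a connected open subset of $\R^d$ to $\R^{n-d}$. Let $S'$ be whichever of $S$ and its complement contains $N$.

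The points of $N$ outside the closure of $B\setminus N$ are dense in $N$, by the third fact above. Such a point $p$ lies in an open box $\U=\U'\times\U''\subseteq\R^d\times\R^{n-d}$, inside the unit cube, such that $g$ maps $\U'$ into $\U''$ and $\partial\cap\U=N\cap\U$. The set $\U\setminus N$ is connected if $d<n-1$, and has two components if $d=n-1$. Each component is inside or outside $S'$, and not all are inside, since $p\in\partial$. Therefore
\begin{itemize}
\item[($\dagger$)] $S'\cap\U$ is either $N\cap\U$, or else $d=n-1$ and it is $N\cap\U$ together with one of the two sides.
\end{itemize}

\textbf{($g$ is not affine)} By density we can choose $p$, a component $g_j$ and an affine map $\gamma:[0,1]\to\U'$ such that $(g_j\circ\gamma)''$ vanishes nowhere. Choose $\lambda,\nu$ so that $f=\lambda\,(g_j\circ\gamma)+\nu$ has $f''>0$ and values in $(0,1)$. Define the \emph{height} of $(q',q'')\in\U$ as $\lambda q''_j+\nu$. By ($\dagger$) we can choose $S^+$ and $S^-$, each equal to $S$ or its complement, with the following property. For every $a$, the heights of the points of $S^+\cap\U$ over $\gamma(a)$ have infimum $f(a)$, and those of $S^-\cap\U$ have supremum $f(a)$. Let $\Up(a,b)$ say that some point of $S^+\cap\U$ over $\gamma(a)$ has height at most $b$. Let $\Low(a,b)$ say that some point of $S^-\cap\U$ over $\gamma(a)$ has height at least $b$. This gives (A).

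\textbf{($g$ is affine)} Let $L$ be the direction space of $N$. As $N$ lies in no wall, $L$ projects onto the direction space of each $\Gamma_i$. As $d<n$, there are a block $i$ and a direction $e$ of $\Gamma_i$ with $(e,0)\notin L$, where we write block $i$ first. Choose $e'$ with $(e,e')\in L$. For small $\lambda>0$ and all $a,b\in[0,1]$, the point $p+\lambda(ae,be')$ lies in $\U$. It lies in $N$ iff $a=b$. If $d=n-1$, the points with $a<b$ and those with $a>b$ are on opposite sides of $N$. So ($\dagger$) gives (B).
\end{proof}

If $S$ is semialgebraic over $\mathbb Q$, the conclusion of the lemma is a first-order statement about the finitely many coefficients involved, since $f(a)=\inf\{b:\Up(a,b)\}$. So these coefficients can be taken algebraic. If $S\subseteq[0,1]^2$ is pure, then $\Gamma=\R^2$, because definable subsets of a line are finite unions of points and intervals. We are then in case (A), and $\U,\gamma,\lambda,\nu$ can be taken rational.

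From now on $V=\{x,y,z\}$. A \emph{register} is a unary predicate $R$ that is applied only to $z$. We write $[R]_X$ for $\Pp_XRz$, where $X\subseteq\{x,y\}$. A \emph{pair model} is specified by a finite distribution of pairs $(x,y)$, predicates on these values, and a number in $[0,1]$ for each pair and each register. The value of $z$ is a vector of bits, one per register, drawn independently given $(x,y)$ with these numbers as means. So $[R]_{xy}$ is the specified number. If this number depends only on $X$, it also equals $[R]_X$.

An $\exists$-definable relation can be \emph{asserted} of terms $[R]_X$ with a common $X$. Replace each quantified variable by $[R']_X$ for a fresh register $R'$, and give all blocks of $S$ the conditioning set $X$. Wherever the resulting formula holds, the relation holds. Conversely, if the relation holds everywhere in a pair model, then choosing witnesses for each value of $X$ makes the formula true everywhere.

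Fix a register $H$ and put $\varepsilon=[H]_\emptyset$. This number is chosen by the model and will be the unit in which counters are measured.

\begin{lemma}{\textbf{Sharing Lemma}}\label{lem:share}\\
For each register $R$ and each $X\subsetneq\{x,y\}$ there is a formula $\Share(R,X)$ of PLFD$[S]$, using $R$, $H$ and fresh registers, with the following properties whenever $0<\varepsilon\leq1/100$.
\begin{itemize}
\item[(i)] In any model where it holds almost surely, $\E\bigl(([R]_{xy}-[R]_X)^2\bigr)\leq\varepsilon^{16}$.
\item[(ii)] In any pair model with $[R]_{xy}=[R]_X$, the fresh registers can be chosen to make it true everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Put $a=[R]_{xy}$ and $\bar a=[R]_X=\E(a\mid\F_X)$.

In case (B), use linear equations to make one tuple of fresh registers equal to $\alpha(\bar a)$ given $X$, and another equal to $\beta(a)$ given $\{x,y\}$. Apply $S$ or its negation to them. This says that $\bar a=a$, or that $\bar a\leq a$, or that $\bar a\geq a$. Each of these holds almost surely iff $a=\bar a$ almost surely, because $a$ and $\bar a$ have the same mean.

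In case (A), fix a rational $\kappa>0$ with $2\kappa\leq f''\leq1/\kappa$. We first need a very small positive number. Let $\mathrm{Sq}(\delta,\delta')$ be the $\exists$-definable relation
\[\exists b_0b_1b_2\,\bigl(\Low(0,b_0)\wedge\Up(\delta,b_1)\wedge\Low(2\delta,b_2)\wedge0<\delta'\leq\kappa(b_0-2b_1+b_2)\bigr).\]
For $0<\delta\leq1/2$ we have $f(0)-2f(\delta)+f(2\delta)=f''(\xi)\delta^2$ for some $\xi$. So $\mathrm{Sq}(\delta,\delta')$ implies $0<\delta'\leq\delta^2$, and it holds for some $\delta'$. Assert $\mathrm{Sq}$ four times in a chain starting from $\varepsilon$, with conditioning set $\emptyset$. This produces a term $\delta$ with $0<\delta\leq\varepsilon^{16}$. With fresh registers $R^+,R^-$, assert further that
\[\Up([R]_{xy},[R^+]_{xy}),\qquad\Low([R]_X,[R^-]_X),\qquad[R^+]_\emptyset-[R^-]_\emptyset\leq\kappa\delta.\]
If all this holds almost surely, then $\E f(a)-\E f(\bar a)\leq\kappa\delta$. Taylor's theorem gives
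\[f(a)\geq f(\bar a)+f'(\bar a)(a-\bar a)+\kappa(a-\bar a)^2.\]
The middle term has mean zero, so (i) follows. For (ii), first satisfy the chain. Then give $R^\pm$ the values $f(a)\pm\eta$ for a sufficiently small $\eta>0$.
\end{proof}

Let $\mathcal M$ be a deterministic two-counter machine. Each non-halting state has an instruction ``increment counter $i$ and go to $q'$'' or ``if counter $i$ is zero go to $q'$, otherwise decrement it and go to $q''$''. We assume that the initial state $q_0$ is not halting and is never re-entered. Halting from empty counters is undecidable \cite{Minsky}. We add a third counter, the clock, which is incremented at every step. The configuration at time $t$ is written $(q_t,c_t)$, with $c_t\in\mathbb N^3$.

We use predicates $I_qx$ and $O_qy$ for each state $q$, an atom $Txy$ abbreviated to $T$, and registers $U_i,U'_i$ for $i=1,2,3$. Put
\[u_i=[U_i]_{xy},\quad\bar u_i=[U_i]_x,\quad v_i=[U'_i]_{xy},\quad\bar v_i=[U'_i]_y,\quad h=[H]_{xy}.\]
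The pairs satisfying $T$ perform a step from $x$ to $y$, and the other pairs copy the result from $y$ back to $x$. Let $\varphi_{\mathcal M}$ be $\mathbb D_\emptyset$ applied to the conjunction of the following.
\begin{itemize}
\item[(1)] Exactly one $I_qx$ holds, and exactly one $O_qy$.
\item[(2)] $\Pp_xT=1/2$ and $\Pp_yT=1/2$.
\item[(3)] If $\neg T$, then $u=v$, and $I_qx\leftrightarrow O_qy$ for all $q$.
\item[(4)] If $T\wedge I_qx$ with $q$ non-halting, then the state of $y$ and the vector $v$ result from $(q,u)$ by one step of $\mathcal M$. Here incrementing adds $h$, decrementing subtracts $h$, and counter $i$ counts as zero iff $u_i<h/2$.
\item[(5)] $0<\varepsilon\leq1/100$, $\;\Pp_\emptyset I_{q_0}x\geq\varepsilon$, and $I_{q_0}x\to\bar u=0$.
\item[(6)] $\Share(H,\emptyset)$, and $\Share(U_i,\{x\})$ and $\Share(U'_i,\{y\})$ for $i=1,2,3$.
\end{itemize}
Conditions (1)--(5) are in PLFD. All coefficients come from a finite set that does not depend on $\mathcal M$.

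\begin{lemma}{\textbf{Simulation Lemma}}\label{lem:sim}\\
If $\mathcal M$ halts, then $\varphi_{\mathcal M}$ has a finite model. If $\varphi_{\mathcal M}$ has any model, then $\mathcal M$ halts, and every finite model has more rows than $\mathcal M$ takes steps.
\end{lemma}
\begin{proof}
Suppose $\mathcal M$ halts at time $n$. Put $\varepsilon=1/(100(n+1))$. Take the uniform distribution on the pairs $(t,t)$ and $(t,t+1\bmod(n+1))$ for $0\leq t\leq n$, and let $T$ hold of the latter. Let $I_q$ and $O_q$ hold of $t$ iff $q=q_t$. Put $u=\varepsilon c_x$, $v=\varepsilon c_y$ and $h=\varepsilon$. This pair model satisfies (1)--(5), and Lemma \ref{lem:share}(ii) provides (6).

Conversely, take any model of $\varphi_{\mathcal M}$, so that (1)--(6) hold almost surely. Put $\rho=\varepsilon^3$. Let $\Bad$ be the event that one of the seven numbers $|u_i-\bar u_i|$, $|v_i-\bar v_i|$, $|h-\varepsilon|$ exceeds $\rho$. By Lemma \ref{lem:share}(i) and Chebyshev's inequality, $\mu(\Bad)\leq7\varepsilon^{10}$.

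Let $n$ be the minimum of $\lceil2/\varepsilon\rceil$ and the halting time, which may be infinite. Then $n\leq3/\varepsilon$, so $(5n+1)\rho<\varepsilon/5$. Using the maximum norm, define
\begin{align*}
A_t&=\sem{I_{q_t}x}\cap\{\|\bar u-\varepsilon c_t\|\leq5t\rho\}\in\F_x&&(0\leq t\leq n),\\
B_t&=\sem{O_{q_t}y}\cap\{\|\bar v-\varepsilon c_t\|\leq(5t-2)\rho\}\in\F_y&&(1\leq t\leq n).
\end{align*}
Let $t<n$. On $A_t\setminus\Bad$ we have $\|u-\varepsilon c_t\|\leq(5t+1)\rho<\varepsilon/5$ and $|h-\varepsilon|\leq\rho$. So the zero tests in (4) give the right answers. If moreover $T$ holds, then $y$ is in state $q_{t+1}$ and $\|v-\varepsilon c_{t+1}\|\leq(5t+2)\rho$. Hence
\[(A_t\cap\sem T)\setminus\Bad\ \subseteq\ B_{t+1}\cap\sem T.\]
Where $\neg T$ holds outside $\Bad$, condition (3) gives $\|\bar u-\bar v\|\leq2\rho$. Hence
\[(B_{t+1}\cap\sem{\neg T})\setminus\Bad\ \subseteq\ A_{t+1}\cap\sem{\neg T}.\]
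By (2), each of $T$ and $\neg T$ carries exactly half the mass of any event in $\F_x$ or in $\F_y$. The two inclusions therefore give
\[\mu(B_{t+1})\geq\mu(A_t)-2\mu(\Bad),\qquad\mu(A_{t+1})\geq\mu(B_{t+1})-2\mu(\Bad).\]
By (5), $\mu(A_0)\geq\varepsilon$. So for all $t\leq n$,
\[\mu(A_t)\geq\varepsilon-4n\,\mu(\Bad)\geq\varepsilon-84\varepsilon^9>0.\]
On $A_t$ the clock $\bar u_3$ is within $\varepsilon/5$ of $\varepsilon t$. Since $\bar u_3\leq1$, we cannot have $n=\lceil2/\varepsilon\rceil$. Thus $\mathcal M$ halts at time $n$. The clock also shows that $A_0,\dots,A_n$ are pairwise disjoint, which gives the bound on the number of rows.
\end{proof}

\begin{theorem}{\textbf{Maximality of PLFD}}\label{thm:main}\\
Let $S$ be a tame test.
\begin{itemize}
\item[(a)] If $S$ is blockwise linear, then PLFD$[S]$ translates into PLFD, and so has the FMP with a computable bound.
\item[(b)] Otherwise there is a finite set of real coefficients over which satisfiability and finite satisfiability for PLFD$[S]$ in three variables are undecidable. Moreover, no computable function bounds the size of a smallest finite model of these formulas.
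\end{itemize}
In particular, let $S$ be semialgebraic over $\mathbb Q$ and let $|V|\geq3$. Then PLFD$[S]$ with real algebraic coefficients is decidable if and only if $S$ is blockwise linear.
\end{theorem}
\begin{proof}
Part (a) follows from Corollary \ref{cor:dec}. Part (b) follows from Lemma \ref{lem:sim}, since a computable bound on finite models would bound halting times. For the last statement, we noted that the coefficients in Lemma \ref{lem:bd} can be taken algebraic. The same holds for a blockwise linear description of $S$, because its correctness is a first-order statement about its coefficients. So Corollary \ref{cor:dec} gives decidability in that case.
\end{proof}
For pure tests, Proposition \ref{prop:two} shows that three variables are necessary.

\begin{corollary}{\textbf{Correlation and Entropy}}\label{cor:ex}\\
PLFD with rational coefficients and three variables becomes undecidable on adding any one of the following kinds of statement:
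\begin{itemize}
\item[(a)] $\Pp_X\varphi\leq\Pp_Y\varphi$;
\item[(b)] $\varphi$ and $\psi$ are independent given $X$;
\item[(c)] $\varphi$ and $\psi$ have correlation coefficient greater than $c$ given $X$, for a fixed $c\in(-1,1)$;
\item[(d)] $p=\Pp_X\varphi$ and $q=\Pp_X\psi$ satisfy $p+q\leq1$, and $(p,q,1-p-q)$ has entropy at least one bit;
\item[(e)] $(\Pp_X\varphi)^2+(\Pp_X\psi)^2\leq1$.
\end{itemize}
The extensions by (d) and (e) have the FMP. The validities of the extension by (e) are not recursively enumerable.
\end{corollary}
\begin{proof}
For (a), take $[R]_X\leq[R]_{xy}$ as $\Share(R,X)$. The tests in (d) and (e) are tame closed convex subsets of the plane with curved boundary. For (d), tameness follows from the o-minimality of the real exponential field \cite{Wilkie}. So Theorems \ref{thm:fmp} and \ref{thm:main} apply, with rational coefficients by the remark after Lemma \ref{lem:bd}. For (e), the FMP and Tarski's theorem make satisfiability recursively enumerable, so validity is not.

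For (b) and (c), take fresh registers $R,R'$ and require $[R]_X=[R']_X=a$ and $\Pp_X(Rz\wedge R'z)=b$. Applied to $Rz$ and $R'z$, statement (b) says $b=a^2$, and (c) says $b>a^2+ca(1-a)$. Put $c=0$ in case (b). Every $(a,b)$ in a small rational box around $(1/2,(1+c)/4)$ comes from a joint distribution of two bits, which we can use in pair models in place of independent bits. So we can assert a curved planar test supported in that box, as well as its negation, and the reduction goes through.
\end{proof}

\subsection{\textbf{Failure of the Finite Model Property}}
Independence allows registers to be shared without error, and this can force a continuous distribution.

\begin{proposition}\label{prop:inf}
PLFD with the independence statements of Corollary \ref{cor:ex}(b) has a satisfiable formula in three variables with no finite or countable model.
\end{proposition}
\begin{proof}
Given $R$ and $X$, take fresh registers with $[R_1]_{xy}=[R_2]_{xy}=[R]_{xy}$. Require $R_1z$ and $R_2z$ to be independent both given $\{x,y\}$ and given $X$. Then $\E([R]_{xy}^2\mid\F_X)=[R]_X^2$, so $[R]_{xy}=[R]_X$. Conversely, if this equation holds, then independent bits satisfy the requirement.

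Define a bijection $g$ of $[1/3,1)$ by $g(a)=2a$ for $a<1/2$ and $g(a)=2a/3$ otherwise. It preserves the density $1/(a\ln3)$. It has no periodic point, since no positive power of $2$ is a power of $3$. Put $u=[U]_{xy}$ and $v=[U']_{xy}$. Our formula forces $u=[U]_x$ and $v=[U']_y$ as above, and says that almost surely
\[\Pp_xT=\tfrac12,\quad\Pp_yT=\tfrac12,\quad\tfrac13\leq u<1,\quad\neg T\to v=u,\quad T\to v=g(u).\]
For a model, draw $x$ with the invariant density, and let $y$ be $x$ or $g(x)$ according to a fair coin. Let $T$ mean $x\neq y$, and put $u=x$ and $v=y$.

In any model, each of $u$ and $v$ is independent of $T$. Conditioning on $\neg T$ shows that $u$ and $v$ have the same distribution. Conditioning on $T$ then shows that this distribution is $g$-invariant. As all orbits of $g$ are infinite, it has no atoms.
\end{proof}

\subsection{\textbf{Approximate Dependence}}
The atom $D_Xy$ says that, given the current values of $X$, one can guess $y$ with probability $1$, or that $y$ has entropy $0$. Both readings have natural relaxations; see \cite{KM} for error measures of the first kind. We need only the case $X=\emptyset$. For a variable $s$, let $\mathrm{Guess}^r(s)$ say that $\F_s$ has an atom of measure at least $r$. Let $\mathrm{Ent}^c(s)$ say that every finite partition in $\F_s$ has entropy at most $c$.

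\begin{theorem}{\textbf{Approximate Dependence}}\label{thm:approx}\\
For each $r\in(0,1)$, PLFD with $\mathrm{Guess}^r$ is undecidable, and for each $c>0$ so is PLFD with $\mathrm{Ent}^c$. In each case a finite set of variables and a finite set of real coefficients, depending on the threshold, suffice.
\end{theorem}
\begin{proof}
Fix a positive distribution $(p_0,\dots,p_l)$ with $l\geq1$. For $\mathrm{Guess}^r$, let $p_0=r$ and let all other $p_i$ be smaller than $r$. For $\mathrm{Ent}^c$, let its entropy be exactly $c$. Let $\mathrm{Const}(s)$ say that the threshold atom holds of $s$, and that predicates $L_0s,\dots,L_ls$ partition the space with these probabilities. In either case this forces $\sem{L_0s}$ to be an atom of $\F_s$. Conversely, it holds when $s$ takes value $i$ with probability $p_i$ and $L_i=\{i\}$.

Choose $j$ with $p_0^j\leq1/2$. Take new variables $Z=\{s_1,\dots,s_j\}$ and put $\Lambda=\bigwedge_iL_0s_i$. Require $\mathrm{Const}(s_i)$ for each $i$, together with
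\[T\to\Pp_{xy}\Lambda>0,\qquad\Lambda\to T\wedge D_{Z\cup\{x\}}y\wedge D_{Z\cup\{y\}}x.\]
Impose the same requirements for $\neg T$, with $j$ further variables. The pair model of Lemma \ref{lem:sim} can be extended to satisfy them. Let $\Lambda$ have probability $2p_0^j$ on each pair satisfying $T$, and $0$ on the others. Given whether $\Lambda$ holds, draw $s_1,\dots,s_j$ from the correspondingly conditioned product distribution. Proceed likewise for $\neg T$.

Suppose the requirements hold almost surely, and let $B\in\F_{xy}$. By Locality (b), $B\cap\sem\Lambda\in\F_{Z\cup\{x\}}$. Since each $\sem{L_0s_i}$ is an atom of $\F_{s_i}$, the event $B$ agrees on $\sem\Lambda$ with some $B'\in\F_x$. As $\Pp_{xy}\Lambda>0$ on $\sem T$, the two agree on all of $\sem T$. The same reasoning applies to $\neg T$, and with $y$ in place of $x$. So for any register $R$, the term $[R]_{xy}$ coincides with an $\F_x$-measurable function on $\sem T$, and with another on $\sem{\neg T}$. Under (2), these functions are $2\Pp_x(Rz\wedge T)$ and $2\Pp_x(Rz\wedge\neg T)$. Hence the linear equation $\Pp_x(Rz\wedge T)=\Pp_x(Rz\wedge\neg T)$ expresses $[R]_{xy}=[R]_x$, and similarly for $y$.

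In $\varphi_{\mathcal M}$, replace (6) by the requirements above, by $0<h\leq1/100$, and by the equations expressing $u=\bar u$, $v=\bar v$, $h=[H]_x$ and $h=[H]_y$. If $\mathcal M$ halts, we have just seen that the new formula has a finite model. Conversely, in any model there is a rational $\varepsilon'\in(0,1/100]$ such that $J=\{|h-\varepsilon'|\leq\varepsilon'^3\}$ meets $\sem{I_{q_0}x}$ in positive measure. Note that $J\in\F_x\cap\F_y$. Repeat the proof of Lemma \ref{lem:sim} with $\varepsilon'$ for $\varepsilon$, intersecting each $A_t$ and $B_t$ with $J$. Now $\Bad\cap J$ is null, so $\mu(A_t\cap J)\geq\mu(A_0\cap J)>0$ for all $t\leq n$. As before, $\mathcal M$ halts.
\end{proof}

\section{Conclusion}
We have shown that LFD keeps its finite models and, for algebraic coefficients, its decidability when linear reasoning about probabilities with a common conditioning set is added. From three variables on, no tame test outside this linear fragment can be added safely. The reason lies in averaging. A linear inequality and its negation both survive the merging of classes, whereas a curved test can detect that a class mixes different conditional probabilities. In the proof of Theorem \ref{thm:main}(b), no dependence atom occurs and $z$ is never conditioned on. So, read epistemically, undecidability already holds for two agents with a common prior who reason about their prior, individual and pooled probabilities.

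Several questions remain open. Theorem \ref{thm:fmp} and Proposition \ref{prop:inf} do not classify the tame tests that preserve the FMP; open convex tests are a first unresolved case. Our dichotomy is relative to PLFD, and we have not classified the extensions of LFD by a test in the absence of linear inequalities. Finally, Theorem \ref{thm:approx} covers only two families of conditions on the distribution of a variable's values, and a general classification of such conditions is still missing.

\begin{thebibliography}{99}
\bibitem{ABO} K. Auinger, J. Bitterlich \& M. Otto (2022): \emph{Finite approximation of free groups I: the $F$-inverse cover problem}. arXiv:2208.03273.
\bibitem{BvB} A. Baltag \& J. van Benthem (2021): \emph{A simple logic of functional dependence}. Journal of Philosophical Logic 50.
\bibitem{BOPT} B. Bednarczyk, M. Or{\l}owska, A. Pacanowska \& T. Tan (2021): \emph{On classical decidable logics extended with percentage quantifiers and arithmetics}. FSTTCS 2021.
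\bibitem{vBtCK} J. van Benthem, B. ten Cate \& R. Koudijs (2022): \emph{Local dependence and guarding}. arXiv:2206.06046.
\bibitem{BJO} M. Bodirsky, P. Jonsson \& T. von Oertzen (2012): \emph{Essential convexity and complexity of semi-algebraic constraints}. Logical Methods in Computer Science 8(4).
\bibitem{CK} M. Chodil \& A. Ku\v{c}era (2024): \emph{The general and finite satisfiability problems for PCTL are undecidable}. arXiv:2404.10648.
\bibitem{vdD} L. van den Dries (1998): \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem{FH} R. Fagin \& J. Y. Halpern (1994): \emph{Reasoning about knowledge and probability}. Journal of the ACM 41.
\bibitem{FHM} R. Fagin, J. Y. Halpern \& N. Megiddo (1990): \emph{A logic for reasoning about probabilities}. Information and Computation 87.
\bibitem{GP} E. Gr\"adel \& P. P\"utzst\"uck (2021): \emph{Logics of dependence and independence: the local variants}. arXiv:2102.10368.
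\bibitem{Halpern} J. Y. Halpern (2002): \emph{Characterizing the common prior assumption}. Journal of Economic Theory 106.
\bibitem{IIMM} D. Ibeling, T. Icard, K. Mierzewski \& M. Moss\'e (2024): \emph{Probing the quantitative--qualitative divide in probabilistic reasoning}. Annals of Pure and Applied Logic 175.
\bibitem{KM} J. Kivinen \& H. Mannila (1995): \emph{Approximate inference of functional dependencies from relations}. Theoretical Computer Science 149.
\bibitem{Koudijs} R. Koudijs (2021): \emph{Finite model property and bisimulation for LFD}. GandALF 2021, arXiv:2109.08313.
\bibitem{KY} L. K\"uhne \& G. Yashfe (2022): \emph{On entropic and almost multilinear representability of matroids}. arXiv:2206.03465.
\bibitem{Li} C. T. Li (2023): \emph{Undecidability of network coding, conditional information inequalities, and conditional independence implication}. IEEE Transactions on Information Theory 69.
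\bibitem{MPP} D. Marker, Y. Peterzil \& A. Pillay (1992): \emph{Additive reducts of real closed fields}. Journal of Symbolic Logic 57.
\bibitem{Minsky} M. Minsky (1967): \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\bibitem{Otto} M. Otto (2017): \emph{Amalgamation and symmetry: from local to global consistency in the finite}. arXiv:1709.00031.
\bibitem{Wilkie} A. J. Wilkie (1996): \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}. Journal of the American Mathematical Society 9.
\end{thebibliography}
\end{document}
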